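# Gaussian Latent Covariate Shift over Long Distances: Local Identifiability Sets the Sample Cost of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for latent covariate shift suggest that a predictor built on latent content transfers to an unlabeled target. They concern exact distributions and do not say what the transfer costs when source and target barely overlap. We study this cost for independent Gaussian latent noise and unknown nonlinear mixing. We first show that an identifiable model can require exponentially many samples. We then assume that source and target are joined by $T$ steps between overlapping groups of unlabeled domains, that each group satisfies a quantitative rank condition, and that the content shift is bounded. For noiseless mixing from a finite class and probit labels, with all other parameters fixed, a small constant target risk costs $\Theta(T^3)$ samples per domain when only the latent means vary, and $\Theta(T)$ when the variances vary as well. In the second case $O(\log T)$ samples suffice if source and target share their content distribution. The upper bounds are polynomial in the latent dimension and need no margin. When variances vary, the method covers every Lipschitz label function of boundedly many content variables, and every observation mechanism for which sufficiently accurate domain classifiers are available.

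## 1 Introduction

Multi-source domain adaptation seeks a good predictor for an unlabeled target domain from data collected in other domains. Write $x$ for the input, $y$ for the label and $u$ for the domain. Covariate shift keeps $p_u(y\mid x)$ fixed, and conditional shift keeps $p_u(y)$ fixed. *Latent covariate shift* (LCS), proposed by Liu et al. (2025), lets both latent content and latent style change, and fixes the law of the label given the content.

Liu et al. prove that the content is identifiable from $2\ell+1$ sufficiently different domains, where $\ell$ is the latent dimension. They infer that a predictor learned on the content generalizes to the target. Two questions remain.

The first concerns *distance*. Photographs and sketches can be told apart almost without error, so the density ratios used in identifiability proofs cannot be estimated between them. Does identifiability still help? The second concerns the *remaining indeterminacy*. With exact distributions, any invertible transformation of the content serves equally well. With finite samples, does it matter whether the latent variables are identified one by one or only up to a rotation?

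We answer both questions for Gaussian latent noise. Global identifiability does not prevent an exponential cost, even when a gradual path to the target is available. The cost becomes polynomial when the rank condition holds *locally all along the path*. The degree of the polynomial then depends on the local indeterminacy.

| Variability along a path of $T$ steps | Local indeterminacy | Samples per domain |
|---|---|---|
| Rank condition only near the source ($\ell\ge3$) | nonlinear | $e^{\Omega(T^2)}$ |
| Means vary throughout | rigid motion | $\Theta(T^3)$ |
| Means and variances vary throughout | coordinatewise | $\Theta(T)$ |
| The same, with equal content laws in source and target | coordinatewise | $O(\log T)$ |

**Table 1.** Worst-case cost of a small constant target risk. The mixing is noiseless and comes from a class of fixed finite size (at least two), the labels are probit, and the content shift is bounded. The source has as many labels as each domain has inputs. The dimension $\ell\ge2$ and the constants of Section 3 are fixed.

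The linear bound comes from estimating each step with only second-order bias, so that errors accumulate like a random walk. The cubic lower bound comes from a mixing function that bends the path too gently to be detected.

## 2 Related Work

**Identifiability for domain adaptation.** The result of Liu et al. (2025) builds on nonlinear ICA (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020; Sorrenson et al., 2020). Kong et al. (2022) and Ng et al. (2025) identify the target law under other latent structures. These are population results. Lyu and Fu (2022) and Jiang (2026) give finite-sample bounds for recovering latent variables, which is the local part of our problem. Our subject is how local errors propagate to a distant target. Locatello et al. (2019) questioned whether disentanglement saves samples downstream, and Lachapelle et al. (2023) showed a benefit for sparse predictors. The benefit here is a gap between minimax exponents.

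**Gradual domain adaptation.** For self-training through $T$ domains with $N$ samples each, Kumar et al. (2020) bound the error by a quantity exponential in $T$, assuming separation and no label shift. Wang et al. (2022) and He et al. (2024) obtain leading terms $T\Delta+T/\sqrt N$, where $\Delta$ is the average Wasserstein step. The path length $T\Delta$ does not vanish as $N$ grows. Our assumptions are different, since we need a latent model and local variability. In return there is no such term, the classes may overlap, and the label distribution may shift. For the hardness of adaptation under plain covariate shift, see Ben-David and Urner (2012).

**Tools.** Reading latent variables off a domain classifier is due to Hyvärinen and Morioka (2016). Our bias correction is a one-step estimator (Kandasamy et al., 2015; Chernozhukov et al., 2018). Lemma A.1 uses a stable special case of the uniqueness of tensor decompositions (Kruskal, 1977). Proposition 4.1 uses a measure-preserving rotation in the manner of Hyvärinen and Pajunen (1999). Cubic growth of variance from heading errors is familiar in odometry (Kelly, 2004).

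## 3 The Latent Model and Bridges of Domains

In domain $u$,
$$n\sim\mathcal N(\mu_u,\operatorname{diag}\sigma_u^2)\ \text{ in }\mathbb R^\ell,\qquad x\sim p(\cdot\mid n),\qquad \Pr(y=1\mid x,n)=\phi(n_{\mathcal C}).\tag{1}$$
The kernel $p(\cdot\mid n)$, the label function $\phi$ and the content set $\mathcal C\subseteq\{1,\dots,\ell\}$ are shared by all domains. They are unknown, as are the $\mu_u$ and $\sigma_u$. The other coordinates are style.

The kernel absorbs the causal mechanisms, the mixing and the additive noise of Liu et al., so content may cause style. We call the model *noiseless* if $x=f(n)$ and $n=F(x)$ for some map $F$, the *encoder*.

The risk of a predictor $\hat\phi$ is $\mathbb E_{\rm tgt}|\hat\phi(x)-\phi(n_{\mathcal C})|$. Thresholding $\hat\phi$ at $1/2$ gives an excess classification error of at most twice this risk.

**Two kinds of variability.** For the Gaussian with parameter $\theta=(d,s)$, meaning mean $d$ and standard deviations $e^s$, put
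$$\nu(\theta)=\big(de^{-2s},\ (1-e^{-2s})/\sqrt2\big),\qquad q(w)=\big(w,\ (w^2-1)/\sqrt2\big),$$
with coordinatewise operations. Its log density ratio to $\mathcal N(0,I)$ is $\nu(\theta)\cdot q(w)-\mathrm{kl}(\theta)$, where $\mathrm{kl}(\theta)$ is the normalizing constant. We treat two cases.

- **Case M (means).** All $\sigma_u=1$. We drop $s$, so that $\nu(\theta)=d$ and $q(w)=w$. Set $k=\ell$ and $H=O(\ell)$.
- **Case MV (means and variances).** Set $k=2\ell$, and let $H$ be the group of signed permutation matrices.

**Bridges.** A bridge of length $T\ge2$ consists of *stations* $S_t=\{u_{t,0},\dots,u_{t,k}\}$ for $0\le t\le T$, in a known order. The source is $u_{0,0}$ and the target is $u_{T,0}$. Let $w^t$ be $n$ standardized by the mean and standard deviations of $u_{t,0}$. Let $\theta^t(u)$ be the parameter of the law of $w^t$ in domain $u$. The *windows* are $W_t=S_t\cup S_{t+1}$. We assume the following.

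- **(A1) Overlap.** $\|\theta^t(u)\|\le1$ for all $t<T$ and $u\in W_t$.
- **(A2) Local variability.** For $t<T$, the $k\times k$ matrix $L_t=[\nu(\theta^t(u_{t,j}))]_{j=1}^k$ has smallest singular value at least $\lambda\in(0,1]$.
- **(A3) Bounded content shift.** For $t\le T$, the content entries of $\theta^0(u_{t,0})$ have norm at most $b$.

In case MV, (A2) is a quantitative form of the rank condition of Liu et al., imposed at each station. The style may travel a distance of order $T$.

**Data.** The learner has $N_0$ labeled source pairs and $N\ge2$ unlabeled inputs from each domain, all independent. To allow for misspecification, the unlabeled inputs of a domain may come from any law within total variation distance $\omega$ of its model law.

**Notation.** Set $R=T$ in case M and $R=1$ in case MV. The letters $C,c$ denote positive universal constants, and $P$ denotes a quantity $C(b)(\ell/\lambda)^C$. All may change from line to line. *Probit labels* means $\phi=\Phi(w^0_1)$, where $\Phi$ is the standard normal distribution function.

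## 4 Identifiability and Sample Complexity Analysis

We begin with a negative result, then show what local identifiability achieves, and finally prove that the exponents are sharp.

### 4.1 Global Identifiability: The Negative Result

**Proposition 4.1.** *Let $\ell\ge3$ and $D>0$. Fix finitely many Gaussian domains as in (1), including an unlabeled target with $n\sim\mathcal N(0,I)$. Suppose that each domain either*

1. *is far from the target, meaning $\mu_{u,3}\le-1-D\sigma_{u,3}$, or*
2. *is unlabeled and has $(n_1,n_2)\sim\mathcal N(0,I)$.*

*There are two noiseless models with these parameters, smooth invertible mixing and $\phi=\Phi(n_1)$ for which the following holds. Every learner with at most $e^{D^2/2}/2$ samples in total from the far domains, and any number from the others, has expected risk at least $1/16$ in one of the models.*

**Proof sketch.** Rotate $(n_1,n_2)$ by an angle that depends on $n_3$. Domains of the second kind do not change, and far domains rarely reach the rotation.

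**Intuition.** The far domains may satisfy the rank condition, so that the content is identifiable. The other domains may form an arbitrarily gradual path. Adaptation still fails, because the domains that could expose the rotation have almost no mass where it occurs.

### 4.2 Local Identifiability: Recovering the Content in the Target

Draw $u$ uniformly from $W_t$ and $(n,x)$ from (1). Let $\pi_t(n)$ be the posterior of $u$ given $n$. A *domain classifier* $\hat\pi_t$ maps $x$ to a probability vector on $W_t$. Put
$$\delta_t=\omega+\mathbb E\|\hat\pi_t(x)-\pi_t(n)\|^2,\qquad \delta=\max_{t<T}\delta_t .$$
The expectation is the excess squared loss of $\hat\pi_t$ over an oracle that sees $n$. It therefore includes any information lost to observation noise.

**Theorem 4.2.** *Assume (1) and (A1)–(A3), and fix any domain classifiers trained on separate data. The procedure of Section 5 uses no labels and returns maps $\hat F_{\rm src},\hat F_{\rm tgt}$ such that, for one data-dependent $h\in H$, the errors*
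$$\varepsilon_{\rm src}=\mathbb E_{\rm src}\min\{1,\|h^{-1}\hat F_{\rm src}(x)-w^0\|\},\qquad \varepsilon_{\rm tgt}=\mathbb E_{\rm tgt}\min\{1,\|(h^{-1}\hat F_{\rm tgt}(x)-w^0)_{\mathcal C}\|\}$$
*satisfy*
$$\mathbb E\varepsilon_{\rm src}\le P\,(N^{-1/2}+\delta^\gamma),\qquad \mathbb E\varepsilon_{\rm tgt}\le P\Big(R\sqrt{T/N}+R\sum_{t<T}\delta_t+\delta^\gamma\Big).\tag{2}$$
*Here $\gamma\in(0,1/2]$ is universal. In case M, one may take $\gamma=1/2$ and replace $\mathcal C$ by all coordinates. In case MV, if source and target are known to have the same content law, a variant achieves*
$$\mathbb E\varepsilon_{\rm tgt}\le P\,(N^{-1/2}+\delta^\gamma+Te^{-N/P}).\tag{3}$$

**Proof sketch.** Moments of order at most three of the log density ratios determine the parameters of a window up to $H$. We estimate truncated moments with bias of order $\delta_t$, although the classifier has error of order $\sqrt{\delta_t}$. Passing from the target's coordinates to the source's is then a product of independent, nearly unbiased affine maps.

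**Intuition.** Each step leaves a small error within the local indeterminacy. In case MV such errors cannot mix style into content, and they add up to $\sqrt{T/N}$. In case M they include rotations, and an angle of $\sqrt{T/N}$ is multiplied by a style displacement of $T$.

Because the same $h$ serves both ends, a label function learned at the source can be used at the target.

**Theorem 4.3.** *Assume (1) and (A1)–(A3), and let $\varepsilon\in(0,1)$. In case MV, assume that $|\mathcal C|\le\ell_c$ and that $\phi$ is $1$-Lipschitz in $w^0_{\mathcal C}$. In case M, assume probit labels and set $\ell_c=1$. There are $C_\varepsilon=C(\varepsilon,\ell_c,b)$ and $P_\varepsilon=C_\varepsilon(\ell/\lambda)^C$ such that expected target risk at most $\varepsilon$ is attainable in the following situations.*

*(a) Case MV holds, $N\ge P_\varepsilon T$, $N_0\ge C_\varepsilon\log 2\ell$, and separately trained domain classifiers with $\mathbb E\sum_t\delta_t\le1/P_\varepsilon$ are given.*

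*(b) The model is noiseless, its encoder lies in a known finite class $\mathcal F$, and one of the following rows holds, where $\kappa=1+\log|\mathcal F|$.*

| Setting | $N\ge$ | $\omega\le$ | $N_0\ge$ |
|---|---|---|---|
| M | $P_\varepsilon\kappa T^3$ | $1/(P_\varepsilon T^2)$ | $P_\varepsilon T^2$ |
| MV | $P_\varepsilon\kappa T$ | $1/(P_\varepsilon T)$ | $C_\varepsilon\log2\ell$ |
| MV, equal content laws in source and target | $P_\varepsilon(\kappa+\log T)$ | $1/P_\varepsilon$ | $C_\varepsilon\log2\ell$ |

Part (a) also applies to nonparametric classifiers. If $\mathbb E\delta_t=O(N^{-a})$ uniformly in $t$, with $0<a\le1$, then $N=O(T^{1/a})$ suffices.

### 4.3 Sharpness: Linear against Cubic Cost

**Theorem 4.4.** *Let $\ell\ge2$, $\lambda\le1/8$, $b\ge1$, $T\ge C$ and $N_0\le e^{T^2/512}/4$. In either case, and for all $N$ and $\omega$, there are two noiseless models with smooth invertible mixing and probit labels, satisfying (A1)–(A3), such that every learner has expected risk at least*
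$$c\min\Big\{1,\ R\sqrt{T/(\ell N)}+RT\omega\Big\}$$
*in one of them, for an admissible choice of sampling laws. This holds even if the learner knows both models.*

**Proof sketch.** In case MV, shear the content slowly along the path. A final displacement $\rho$ distorts each domain by $O(\rho/T)$. In case M, also rotate each domain to follow the path. Isotropic Gaussians do not reveal the rotation, so only the curvature $O(\rho/T^2)$ is visible.

**Remark 4.5.** Theorems 4.3(b) and 4.4 give the two $\Theta$ entries of Table 1. With the other parameters fixed and $N_0$ in the range of both theorems, they also show that the tolerable misspecification is $\Theta(T^{-2})$ in case M and $\Theta(T^{-1})$ in case MV. The gap is not caused by the larger stations of case MV. The divergence bound in the proof holds for every unit-variance domain with bounded content mean, so adding $\ell$ such domains to each station changes only constants.

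## 5 Learning the Content along a Bridge

Number the domains of $W_t$ as $0,\dots,J$, with $J=2k+1$, in the order $u_{t,0},\dots,u_{t,k},u_{t+1,0},\dots,u_{t+1,k}$. The *configuration* $\xi_t$ lists $\theta^t(u)$ for domains $1,\dots,J$. It lies in
$$\mathcal K=\{\xi=(\theta_1,\dots,\theta_J):\|\theta_j\|\le2\}.$$
The group $H$ acts isometrically on $\mathcal K$ by $(d,s)\mapsto(hd,|h|s)$, where $|h|$ is taken entrywise.

For $\xi\in\mathcal K$, let $\xi^-=(\theta_1,\dots,\theta_k)$, let $L(\xi)=[\nu(\theta_j)]_{j\le k}$, and write $\theta_{k+1}=(d(\xi),s(\xi))$. Let $\xi^+$ list the last $k$ parameters relative to $\theta_{k+1}$, namely $\big((d_j-d(\xi))e^{-s(\xi)},\,s_j-s(\xi)\big)$. Put $g_\xi(w)=d(\xi)+e^{s(\xi)}w$. Then
$$\xi_t^+=\xi_{t+1}^-,\qquad w^t=g_{\xi_t}(w^{t+1}).$$

**Estimating a window.** Let $r_j(\xi,w)=\nu(\theta_j)\cdot q(w)-\mathrm{kl}(\theta_j)$ and $r_0=0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. With $B=C\log(2\ell/\lambda)$ and multi-indices $\alpha$, define
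$$\psi(r)=(r^\alpha)_{1\le|\alpha|\le3}\prod_{j=1}^J\chi(r_j/B),\qquad \bar m(\xi)=\mathbb E_{w\sim\mathcal N(0,I)}\,\psi(r(\xi,w)).$$
For $p\in(0,\infty)^{J+1}$ put $G(p)=p_0\,\psi\big((\log (p_j/p_0))_{j\ge1}\big)$. Put $G(p)=0$ if some $p_j=0$.

Split each domain's sample between the at most two windows that contain it. Writing $\hat{\mathbb E}_j$ for the sample average in domain $j$, compute
$$\hat m_t=\sum_{j=0}^J\hat{\mathbb E}_j\big[\partial_jG(\hat\pi_t(x))\big],\qquad \hat\xi_t\in\arg\min_{\xi\in\mathcal K}\|\bar m(\xi)-\hat m_t\|.$$
The local encoder $\hat w_t(\xi,x)$ consists of the first $\ell$ entries of
$$L(\xi)^{-\top}\big(\log(\hat\pi_{t,j}(x)/\hat\pi_{t,0}(x))+\mathrm{kl}(\theta_j)\big)_{j=1}^{k}.$$
Undefined outputs are set to $0$, and ties are broken measurably.

**Joining the windows.** In case MV, for $t=1,\dots,T-1$ in turn, replace $\hat\xi_t$ by the $\xi\in H\hat\xi_t$ for which $\xi^-$ is closest to $\hat\xi_{t-1}^+$. Then set $\hat g_t=g_{\hat\xi_t}$. In case M, set $\hat g_t(w)=d(\hat\xi_t)+\hat\xi_t^+L(\hat\xi_{t+1})^{-1}w$, viewing $\hat\xi_t^+$ as a matrix. Return
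$$\hat F_{\rm src}=\hat w_0(\hat\xi_0,\cdot),\qquad \hat F_{\rm tgt}=\hat g_0\circ\dots\circ\hat g_{T-2}\circ\hat w_{T-1}(\hat\xi_{T-1},\cdot).$$
For (3), return $\hat F_{\rm tgt}=\hat g_{T-1}^{-1}\circ\hat w_{T-1}(\hat\xi_{T-1},\cdot)$ instead.

**Using the labels.** Regress $y$ on $\hat F_{\rm src}(x)$ as described in Appendix A.3, and evaluate the fitted function at $\hat F_{\rm tgt}(x)$.

## 6 Further Discussion

### 6.1 Which Domains Are Useful

Proposition 4.1 shows that domains which only interpolate the style can be useless in the worst case. The useful domains vary in all latent directions near each point of the path. They need no labels, and changes of variance save a factor $T^2$ over changes of mean alone.

### 6.2 Limitations

The latent noise is Gaussian up to the tolerance $\omega$, and a bridge has order $\ell T$ domains. Observation noise enters $\delta_t$, so the guarantees require it to be small. We prove sharpness in $T$ for the linear and cubic costs. We do not claim it for the logarithmic cost, or in $\ell$, $\lambda$ or $\kappa$. The guarantees are statistical: we give no running-time bound and report no experiments.

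## 7 Conclusion

For Gaussian LCS, identifiability alone does not make a distant target affordable, but identifiability along an overlapping bridge does. In the setting of Table 1, the remaining indeterminacy decides the price: cubic in the bridge length when rotations are unresolved, and linear when each coordinate is identified.

## Appendix

Both lower bounds use Le Cam's two-point argument. Suppose that the risks of every predictor in two models sum to at least $a$, and that the two laws of the data are within total variation $1/2$. Then every learner has expected risk at least $a/4$ in one of the models.

### A.1 The Proof of Proposition 4.1

Let $f_0$ be the identity. Let $f_1$ rotate $(n_1,n_2)$ by a smooth angle that is $0$ for $n_3\le-1$ and $\pi$ for $n_3\ge0$, leaving the other coordinates fixed.

A domain of the second kind has the same input law in both models. A sample from a far domain, with its label, is the same in both unless $n_3>-1$. That event has probability at most $e^{-D^2/2}$, so the laws of the data are within total variation $1/2$.

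The target input is standard normal in both models. On $\{x_3\ge0\}$ the label probabilities are $\Phi(x_1)$ and $\Phi(-x_1)$. The risks therefore sum to at least $\frac12\mathbb E|2\Phi(x_1)-1|=\frac14$. ∎

### A.2 The Proof of Theorem 4.2

We first prove four lemmas. In the first three, fix a window and write $\xi=\xi_t$, $w=w^t$, $\pi=\pi_t$ and $\hat\pi=\hat\pi_t$.

Take any configuration in $\mathcal K$ and any of its domains. There $r_i-r_j$ has the form $a_0+a_1\cdot z+a_2\cdot(z^2-1)$, with $z\sim\mathcal N(0,I)$ and $|a_0|,\|a_1\|,\|a_2\|\le C$. The Gaussian moment generating function gives a universal $\gamma\in(0,1/2]$ such that
$$\mathbb E\,e^{4\gamma(r_i-r_j)}\le C.\tag{4}$$
In case M we have $a_2=0$, so $\gamma=1/2$ is allowed. The $r_j$ and their first two derivatives in $\xi$ are quadratic polynomials in $w$, whose moments of any fixed order are at most $P$.

**Lemma A.1 (Stability).** *The map $\bar m$ is $H$-invariant, and its first two derivatives are bounded by $P$ on $\mathcal K$. For all $\xi'\in\mathcal K$,*
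$$\operatorname{dist}(\xi',H\xi)\le P\,\|\bar m(\xi')-\bar m(\xi)\|.$$

*Proof.* Invariance follows from $r(h\xi,hw)=r(\xi,w)$, and the derivative bounds follow from the moment bounds above.

Let $m$ be defined like $\bar m$ without the cutoff. We first prove the inequality for $m$. Put $\eta=\|m(\xi')-m(\xi)\|$, and write $\approx$ for equality up to $P\eta$. Since $\mathcal K$ has diameter at most $P$, we may assume that $\eta\le1/P$ for a sufficiently large $P$.

The central moments of $r$ of orders two and three agree up to $P\eta$ at $\xi$ and $\xi'$. The entries of $q(w)$ are centered and orthonormal, so $\nu_i'\cdot\nu_j'\approx\nu_i\cdot\nu_j$ for all $i,j$. With $A=L(\xi')L(\xi)^{-1}$, assumption (A2) gives $A^\top A\approx I$ and $A^\top\nu_j'\approx\nu_j$. The orthogonal polar factor $Q$ of $A$ thus satisfies $\nu_j'\approx Q\nu_j$ for all $j$. This settles case M.

In case MV, the third moments and (A2) show that $Q$ preserves the tensor $\mathbb E\,q(w)^{\otimes3}$ up to $P\eta$. For $v=(\alpha,\beta)\in\mathbb R^{2\ell}$,
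$$\mathbb E(v\cdot q(w))^3=\sum_i\big(3\sqrt2\,\alpha_i^2\beta_i+2\sqrt2\,\beta_i^3\big)=\frac12\sum_{i,\pm}(\sqrt2\beta_i\pm\alpha_i)^3 .$$
Let $V$ map $v$ to $(\sqrt2\beta_i\pm\alpha_i)_{i,\pm}$. Its singular values are $\sqrt2$ and $2$. Hence $Z=VQV^{-1}$ satisfies $\|Z^{\pm1}\|\le\sqrt2$, and its rows $z_p$ satisfy
$$\sum_pz_p^{\otimes3}\approx\sum_pe_p^{\otimes3}.$$
Contracting one index with $Z^{-1}e_p$ shows that the off-diagonal entries of $z_pz_p^\top$ are $\approx0$. The largest entry of $z_p$ has modulus at least $(2k)^{-1/2}$, so all its other entries are $\approx0$. The large entries lie in distinct columns, because $\|Z^{-1}\|\le\sqrt2$. The diagonal entries of the tensor identity show that they are $\approx1$. Thus $Z\approx\Pi$ for a permutation matrix $\Pi$.

We have $ZVV^\top Z^\top=VV^\top$, and $VV^\top$ is block diagonal with blocks $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. The integer matrix $\Pi VV^\top\Pi^\top-VV^\top$ is small and therefore zero. So $\Pi$ permutes the pairs $\{(i,+),(i,-)\}$. This means that $V^{-1}\Pi V$ is the map $(\alpha,\beta)\mapsto(h\alpha,|h|\beta)$ for some $h\in H$. Consequently $\nu(\theta_j')\approx\nu(h\theta_j)$ for all $j$. The map $\nu$ is bi-Lipschitz on $\{\|\theta\|\le2\}$ with universal constants, so $\xi'\approx h\xi$.

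Let $P_1$ be the constant just obtained for $m$. The integrand of $m-\bar m$ vanishes when $\max_j|r_j|\le B$. By (4) and Cauchy–Schwarz, the derivative of $m-\bar m$ is at most $Pe^{-2\gamma B}$, uniformly in $B\ge1$. Choose the constant in $B$ so that this is at most $1/(2P_1)$. By convexity of $\mathcal K$ and invariance, $m-\bar m$ changes by at most $\operatorname{dist}(\xi',H\xi)/(2P_1)$ between $\xi$ and $\xi'$. The inequality for $\bar m$ follows with constant $2P_1$. ∎

Choose $h_t\in H$ to minimize $\|h_t^{-1}\hat\xi_t-\xi_t\|$, and put $v_t=h_t^{-1}\hat\xi_t-\xi_t$. This is done before the windows are joined, so the $v_t$ are independent.

**Lemma A.2 (Second-order bias).** *We have*
$$\|\mathbb Ev_t\|\le P(\delta_t+1/N),\qquad \mathbb E\|v_t\|^2\le P(\delta_t^2+1/N),\tag{5}$$
*and $\Pr(\|v_t\|>P\delta_t+a)\le Pe^{-Na^2/P}$ for all $a>0$.*

*Proof.* On the simplex, $G$ vanishes unless every $p_j\ge e^{-4B}/(J+1)$. So its first two derivatives there are at most $P$. Let $\mathbb E_{\rm mix}$ refer to a uniformly drawn domain of the window. The law of $(n,x)$ in domain $j$ has density $(J+1)\pi_j(n)$ with respect to this mixture. Hence
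$$\bar m(\xi)=(J+1)\,\mathbb E_{\rm mix}G(\pi),\qquad \mathbb E\hat m_t=(J+1)\,\mathbb E_{\rm mix}[DG(\hat\pi)\pi]+O(P\omega).$$
Since $G$ is homogeneous of degree one,
$$DG(\hat\pi)\pi=G(\hat\pi)+DG(\hat\pi)(\pi-\hat\pi)=G(\pi)+O(P\|\hat\pi-\pi\|^2).$$
Thus $\zeta=\hat m_t-\bar m(\xi)$ satisfies $\|\mathbb E\zeta\|\le P\delta_t$. It is built from averages of independent terms bounded by $P$. Therefore $\mathbb E\|\zeta\|^2\le P(\delta_t^2+1/N)$, and Hoeffding's inequality gives the stated tail bound for $\zeta$.

Write $v=v_t$. Minimality gives $\|\bar m(\hat\xi_t)-\bar m(\xi)\|\le2\|\zeta\|$, so $\|v\|\le P\|\zeta\|$ by Lemma A.1. This proves everything except the bias bound.

The point of $H\xi$ nearest to $\xi+v$ is $\xi$, so $v$ lies in the normal space $E$ of the orbit at $\xi$. When $H$ is finite, $E$ is the whole space. Let $D$ be the restriction of $D\bar m(\xi)$ to $E$. Applying Lemma A.1 to $\xi+\tau z$ and letting $\tau\to0$ gives $\|Dz\|\ge\|z\|/P$ for $z\in E$.

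If $\|v\|<1$, then $\xi+v$ is an interior minimizer of $\|\bar m(\cdot)-\hat m_t\|$. Expanding its first-order condition gives $D^\top(Dv-\zeta)=O(P\|\zeta\|^2)$. Hence
$$v=(D^\top D)^{-1}D^\top\zeta+O(P\|\zeta\|^2).$$
If $\|v\|\ge1$, then $\|\zeta\|\ge1/P$ and the same formula holds trivially. Taking expectations proves the bias bound. ∎

**Lemma A.3 (Local encoder).** *We have $\hat w_t(h\xi',x)=h\hat w_t(\xi',x)$. If $\|v\|\le1/P$ for a sufficiently large $P$, then in every domain of the window*
$$\mathbb E\min\{1,\|\hat w_t(\xi+v,x)-w\|\}\le P(\|v\|+\delta_t^\gamma).$$

*Proof.* Equivariance follows from the definition. With $\xi$ and $\pi$ in place of $\xi+v$ and $\hat\pi$, the formula returns $w$ exactly. Put $X=\|\hat\pi-\pi\|/\min_j\pi_j$. When $X\le1/2$, the log ratios of $\hat\pi$ and $\pi$ differ by at most $PX$. So in all cases the truncated error is at most
$$P\min\{1,X\}+P\|v\|(1+\|q(w)\|).$$
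Now $\min\{1,X\}\le X^{2\gamma}$ and $1/\min_j\pi_j\le\sum_{i,j}e^{r_i-r_j}$. In each domain, $\mathbb E\|\hat\pi-\pi\|^2\le(J+1)\delta_t$. Cauchy–Schwarz, (4) and Jensen's inequality give $\mathbb EX^{2\gamma}\le P\delta_t^\gamma$. ∎

**Lemma A.4 (Products).** *Let $X_t$ be independent $p\times p$ matrices with $\sum_t(\|\mathbb EX_t\|+\mathbb E\|X_t\|^2)\le1$. Then the ordered product $Y=\prod_t(I+X_t)$ satisfies*
$$\mathbb E\|Y-I\|\le e\sqrt p\,\Big(\big(\textstyle\sum_t\mathbb E\|X_t\|^2\big)^{1/2}+\sum_t\|\mathbb EX_t\|\Big).$$

*Proof.* The partial products satisfy $\mathbb E\|Y_t\|_F^2\le(1+2\|\mathbb EX_t\|+\mathbb E\|X_t\|^2)\,\mathbb E\|Y_{t-1}\|_F^2$, so $\mathbb E\|Y_t\|_F^2\le e^2p$. Write
$$Y-I=\sum_tY_{t-1}(X_t-\mathbb EX_t)+\sum_tY_{t-1}\mathbb EX_t.$$
Use orthogonality of martingale differences for the first sum and the triangle inequality for the second. ∎

We prove the theorem with $h=h_0$. The bound on $\varepsilon_{\rm src}$ follows from Lemmas A.2 and A.3, since the error is at most $1\le P\|v_0\|$ when Lemma A.3 does not apply. The target bounds take three steps.

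**Step I: separating the windows.** Let $\mathcal E$ be the event that $\|v_t\|\le\tau$ for all $t$, where $\tau=1/P$ is sufficiently small. We claim that on $\mathcal E$,
$$h_0^{-1}\hat F_{\rm tgt}(x)=\tilde g_0\circ\dots\circ\tilde g_{T-2}(\tilde w).\tag{6}$$
Here $\tilde w$ estimates $w^{T-1}$ with the error of Lemma A.3. The affine map $\tilde g_t$ depends only on $v_t$, equals $g_{\xi_t}$ at $v_t=0$, and has first two derivatives in $v_t$ bounded by $P$. Write $\tilde\xi_t=\xi_t+v_t$.

In case MV, (A2) gives $\|h\xi_t^--h'\xi_t^-\|\ge c\lambda$ whenever $h\ne h'$. If $\hat\xi_{t-1}=h_0\tilde\xi_{t-1}$, then $\hat\xi_{t-1}^+$ is within $P\tau$ of $h_0\xi_t^-$. For small $\tau$, the matching step therefore selects $\hat\xi_t=h_0\tilde\xi_t$. By induction, (6) holds with $\tilde g_t=g_{\tilde\xi_t}$ and $\tilde w=\hat w_{T-1}(\tilde\xi_{T-1},x)$.

In case M, the intermediate $h_t$ cancel in the composition. Put $U_0=I$ and $U_t=L_tL(\tilde\xi_t)^{-1}$ for $t\ge1$. Then (6) holds with
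$$\tilde g_t(w)=U_t\big(d(\tilde\xi_t)+\tilde\xi_t^+L_{t+1}^{-1}w\big),\qquad \tilde w=U_{T-1}\hat w_{T-1}(\tilde\xi_{T-1},x).$$

**Step II: accumulating the errors.** Put $\Gamma=\sqrt{T/N}+\sum_t\delta_t$. We may assume that $\Gamma\le1/P$ for a large $P$, since (2) is otherwise trivial. By (5) and Markov's inequality, $\Pr(\mathcal E^c)\le P\Gamma^2$. Replace each $v_t$ by $v_t\mathbf 1\{\|v_t\|\le\tau\}$. This preserves independence and (5), and changes nothing on $\mathcal E$.

In case MV all the affine maps act coordinatewise, and we keep only the content coordinates. In case M we keep all coordinates. Represent $w\mapsto Aw+a$ by the matrix $\left(\begin{smallmatrix}A&a/R\\0&1\end{smallmatrix}\right)$, acting on the vector $(w,R)$. Let $A_t=g_{\xi_0}\cdots g_{\xi_{t-1}}$, which maps $w^t$ to $w^0$. Then $\|A_t^{\pm1}\|\le C(b)$. In case MV this follows from (A3). In case M it holds because $A_t$ is a translation of length at most $T=R$.

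Put $X_t=A_t(\tilde g_t-g_{\xi_t})A_{t+1}^{-1}$. By Taylor's theorem, $X_t$ satisfies the two bounds in (5). Telescoping gives
$$\tilde g_0\cdots\tilde g_{T-2}=YA_{T-1},\qquad Y=\prod_{t=0}^{T-2}(I+X_t).$$
Lemma A.4 gives $\mathbb E\|Y-I\|\le P\Gamma$. On $\mathcal E$, the truncated error at $x$ is at most
$$P\min\{1,\|\tilde w-w^{T-1}\|\}+\|Y-I\|\,(\|w^0\|+R).$$
This follows from (6) if $\|Y-I\|\le1$, and is trivial otherwise. On the retained coordinates, $\mathbb E_{\rm tgt}\|w^0\|\le PR$. Taking expectations and using Lemmas A.2 and A.3 proves (2).

**Step III: equal content laws.** Here $w^0_{\mathcal C}=w^T_{\mathcal C}$. On $\mathcal E$, the variant satisfies $h_0^{-1}\hat F_{\rm tgt}=g_{\tilde\xi_{T-1}}^{-1}(\tilde w)$, so its error is at most $P(\|v_{T-1}\|+\delta^\gamma)$. We may assume that $\delta\le1/P$ for a large $P$. The tail bound of Lemma A.2 then gives $\Pr(\mathcal E^c)\le PTe^{-N/P}$, which proves (3). ∎

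### A.3 The Proof of Theorem 4.3

**Step I: classifiers for a finite class.** In part (b), reserve half of the unlabeled data for training classifiers. We construct them so that, for all $a\ge0$,
$$\Pr\big(\delta_t>P(\omega+(\kappa+a)/N)\big)\le2e^{-a}.\tag{7}$$
Split the reserved data again. For each $F'\in\mathcal F$, use the first part to fit a diagonal Gaussian to $F'(x)$ in each domain, by matching medians and interquartile ranges. Let $\pi^{F'}(x)$ be the resulting posterior, taken to be uniform if a fit is degenerate. Put $D(F')=\mathbb E_{\rm mix}\|\pi^{F'}-\pi_t\|^2$.

Consider the true encoder $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-e^{-a}$ all empirical marginal distribution functions in the window are within $\eta=\omega+P\sqrt{(1+a)/N}$ of those of the model. If $\eta\le1/P$, the fitted parameters, in the coordinates $w^t$, are within $P\eta$ of the truth. The log densities then differ by at most $P\eta(1+\|w^t\|^2)$. Softmax is $1$-Lipschitz, so $D(F)\le P\eta^2$. For larger $\eta$ this bound is trivial.

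Select the candidate with the least squared loss on the second part. For one example, the loss of $\pi^{F'}$ minus that of $\pi_t\circ F$ has modulus at most $2$. Averaged over the domains, its mean is $D(F')+O(\omega)$ and its second moment is at most $8D(F')+4\omega$. Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-a}$, every empirical mean is within $D(F')/2+C(\omega+(\kappa+a)/N)$ of $D(F')$. The selected candidate thus has $D\le3D(F)+C(\omega+(\kappa+a)/N)$, which proves (7). Integrating,
$$\mathbb E\sum_t\delta_t\le PT(\omega+\kappa/N),\qquad \mathbb E\delta\le P\big(\omega+(\kappa+\log T)/N\big).\tag{8}$$

In the next two steps we condition on the encoders.

**Step II: labels in case MV.** Let $\alpha\in(0,1)$. For each $0\le j\le\ell_c$, fix a finite $\alpha$-net, in $L^2(\mathcal N(0,I_j))$, of the $1$-Lipschitz functions $\mathbb R^j\to[0,1]$. Over index sets $I$ with $|I|\le\ell_c$ and net functions $\varphi$, minimize
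$$\text{the empirical squared loss of }\varphi(\hat F_{\rm src}(x)_I)\ +\ 9\alpha|I|.$$
Predict with $\varphi(\hat F_{\rm tgt}(x)_I)$ for the minimizing pair.

Suppose that $\varepsilon_{\rm src}\le\alpha$ and $N_0\ge C(\alpha,\ell_c)\log2\ell$. By Hoeffding's inequality, with probability at least $1-\alpha$ every empirical loss is within $3\alpha$ of the ideal loss $\mathbb E_{\rm src}(y-\varphi((hw^0)_I))^2$.

On this event the minimizer uses no style coordinate. Indeed, such a coordinate is independent of the label and the other coordinates. Averaging $\varphi$ over it preserves the Lipschitz property and does not increase the ideal loss. Rounding to the net costs at most $2\alpha$. The empirical loss would thus rise by at most $8\alpha$, while the penalty would fall by $9\alpha$.

Hence $\Delta=|\varphi((hw^0)_I)-\phi|\in[0,1]$ depends only on the content. Comparison with the net point nearest to $\phi$ gives $\mathbb E_{\rm src}\Delta^2\le(7+9\ell_c)\alpha$. By (A3), the Kullback–Leibler divergence of the target content law from the source content law is at most $C(b)$. The Donsker–Varadhan inequality gives, for every $a>0$,
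$$\mathbb E_{\rm tgt}\Delta\le\frac{C(b)+\log\mathbb E_{\rm src}e^{a\Delta}}{a}\le\frac{C(b)+e^a\,\mathbb E_{\rm src}\Delta}{a}.$$
Choose $a$, and then $\alpha\le\varepsilon/4$, to make this at most $\varepsilon/4$. Both depend only on $(\varepsilon,\ell_c,b)$. Since $\varphi$ is $1$-Lipschitz and reads only content, the risk is at most $\varepsilon/4+\varepsilon_{\rm tgt}$. Removing the conditioning and using Markov's inequality, the expected risk is at most
$$\varepsilon/2+\mathbb E\varepsilon_{\rm tgt}+\mathbb E\varepsilon_{\rm src}/\alpha.\tag{9}$$

**Step III: labels in case M.** Let $\operatorname{clip}(w)=w/\max\{1,\|w\|\}$, which is bounded and $1$-Lipschitz. By symmetry, $\mathbb E_{\rm src}[y\operatorname{clip}(hw^0)]=a\,he_1$, where
$$a=\mathbb E\frac{(\Phi(w^0_1)-\frac12)\,w^0_1}{\max\{1,\|w^0\|\}}\ge\frac c{\sqrt\ell}.$$
Let $\hat z$ be the sample mean of $y\operatorname{clip}(\hat F_{\rm src}(x))$, normalized to unit length. Then $\mathbb E\|\hat z-he_1\|\le P(N_0^{-1/2}+\varepsilon_{\rm src})$. Predict with $\Phi(\hat z\cdot\hat F_{\rm tgt}(x))$. Since $\mathbb E_{\rm tgt}\|w^0\|\le PT$, the expected risk is at most
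$$\mathbb E\varepsilon_{\rm tgt}+PT\,(N_0^{-1/2}+\mathbb E\varepsilon_{\rm src}),\tag{10}$$
where $\varepsilon_{\rm tgt}$ is taken over all coordinates.

**Step IV: conclusion.** Part (a) follows from (2), (9), the bound $\delta\le\sum_t\delta_t$ and Jensen's inequality. The two MV rows of part (b) follow from (8) and (9), with (2) and (3) respectively. In case M, (2), (8) and (10) bound the expected risk by
$$P\Big(\sqrt{T^3/N}+T^2(\omega+\kappa/N)+T\sqrt{\omega+(\kappa+\log T)/N}+T/\sqrt{N_0}\Big).$$
Under the conditions of the first row, this is at most $\varepsilon$. ∎

### A.4 The Proof of Theorem 4.4

**Step I: the two models.** In model 0, $x=n$. The domain $u_{t,0}$ has mean $(t/4)e_2$ and unit variances. For $1\le j\le\ell$, the domain $u_{t,j}$ adds $e_j/4$ to this mean. In case MV, the domain $u_{t,\ell+j}$ differs from $u_{t,0}$ only by having $\sigma_j=e^{1/4}$. Then (A1) holds with bound $1/2$, and each $L_t$ has smallest singular value $1/4$.

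Fix a smooth $V_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$. For $\rho\in(0,1]$, put $V(a)=\rho V_0(a/T)$ and $\eta=\rho/(RT)$. Then $|V'|\le C\rho/T$ and $|V''|\le C\rho/T^2$. Model 1 keeps the variances, and has the following encoder $F$ and means $\mu_u'$.

- In case MV, $F(x)=x+V(x_2)e_1$, and $\mu_u'=\mu_u+V(t/4)e_1$ for $u\in S_t$.
- In case M, put $\Lambda(a)=T\tanh(a/T)$. The encoder leaves coordinates $3,\dots,\ell$ unchanged and sets
$$n_2=x_2-V'(x_2)\Lambda(x_1),\qquad n_1=x_1+V(n_2).$$
The means are $\mu_u'=F(\mu_u)$.

In both cases $\|DF-I\|\le C/T$ everywhere, so $F$ is a diffeomorphism for large $T$. The parameters $\theta^t(u)$ for $u\in W_t$ change by $O(1/T)$, and at most two columns of $L_t$ change. The content mean of $u_{t,0}$ becomes $V(t/4)\in[0,1]$. Thus (A1)–(A3) hold. In both models $n$ is standard normal in the source, and we take $\phi=\Phi(n_1)$.

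**Step II: the input laws are close.** We show that $\mathrm{KL}(p_u^0\|p_u^1)\le C\eta^2$ for every domain. In case MV, only the conditional mean of $x_1$ given $x_2$ changes. Hence
$$\mathrm{KL}(p_u^0\|p_u^1)=\frac{\mathbb E\,(V(x_2)-V(t/4))^2}{2\sigma_{u,1}^2}\le\frac{C\rho^2}{T^2}=C\eta^2.$$

In case M, we have $\eta=\rho/T^2$, and only the first two coordinates matter. Write $x=\mu_u+z$ with $z\sim\mathcal N(0,I_2)$. Put $a_0=V'(\mu_{u,2})$, $a_1=V'(x_2)$ and $a_2=V'(n_2)$. Then
$$DF=\begin{pmatrix}1-a_1a_2\Lambda'(x_1)&a_2\,(1-V''(x_2)\Lambda(x_1))\\-a_1\Lambda'(x_1)&1-V''(x_2)\Lambda(x_1)\end{pmatrix}.$$
We use three facts.

- Each $|a_i|\le C\rho/T$, so the product of any two is $O(\eta)$.
- Since $|n_2-x_2|\le C$, we have $|a_1-a_0|+|a_2-a_0|\le C\eta(1+|z_2|)$.
- We have $|\Lambda(x_1)|\le|x_1|$, $|1-\Lambda'(x_1)|\le|x_1|/T$ and $|x_1|\le1+|z_1|$.

Let $Q=\left(\begin{smallmatrix}\cos a_0&\sin a_0\\-\sin a_0&\cos a_0\end{smallmatrix}\right)$. The three facts give
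$$\|DF(\mu_u+z)-Q\|\le C\eta(1+\|z\|).$$
For large $T$, the left side is also at most $1/2$ everywhere.

Define $\zeta$ by $Q^\top(F(\mu_u+z)-\mu_u')=z+\zeta(z)$. Then $\zeta(0)=0$ and $\|D\zeta\|\le\min\{1/2,\,C\eta(1+\|z\|)\}$, so $\|\zeta\|\le C\eta(1+\|z\|)^2$. Change of variables and Gaussian integration by parts give
$$\begin{aligned}\mathrm{KL}(p_u^0\|p_u^1)&=\mathbb E\big[z\cdot\zeta+\tfrac12\|\zeta\|^2-\log\det(I+D\zeta)\big]\\&=\mathbb E\big[\tfrac12\|\zeta\|^2+\operatorname{tr}D\zeta-\log\det(I+D\zeta)\big]\\&\le C\,\mathbb E\big[\|\zeta\|^2+\|D\zeta\|^2\big]\le C\eta^2.\end{aligned}$$

**Step III: the data are close and the labels differ.** On $\{x_2\le T/16\}$ the map $F$ is the identity. A labeled source pair is therefore the same in both models except with probability $e^{-T^2/512}$. The labeled data contribute at most $1/4$ to the total variation distance. Take
$$\rho=\min\Big\{1,\ cRT\max\{(\ell TN)^{-1/2},\,\omega\}\Big\}$$
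with $c$ small. There are at most $C\ell T$ domains.

If the first term attains the maximum, sample from the model laws. By Step II and Pinsker's inequality, the unlabeled data then contribute at most $1/4$. Otherwise, Pinsker's inequality puts each $p_u^1$ within $\omega$ of $p_u^0$, so the unlabeled inputs may be drawn from $p_u^0$ in both models. Either way, the laws of the data are within total variation $1/2$.

On $\{x_2\ge T/8\}$ we have $F(x)=x+\rho e_1$, and the target mean also moves by $\rho e_1$. The two target input densities therefore agree on this set, which has probability at least $1/2$. There $x_1$ is standard normal, and the label probabilities are $\Phi(x_1)$ and $\Phi(x_1+\rho)$. So the risks of any predictor sum to at least $c\rho$, and the two-point argument completes the proof. ∎
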